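# The Price of Local Control in Multi-Cell Massive MIMO: An Exact Staircase Law for Long-Term QoS

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how much a multi-cell massive-MIMO OFDMA downlink can lose when scheduling, power allocation, and beamforming are left to cell-level controllers with local channel state information (CSI). The benchmark is a centralized controller with global instantaneous CSI. The price of local control is the smallest factor by which every centrally feasible vector of long-term rate targets must be reduced to become locally feasible. With $L$ antennas per base station and at most $L^a$ streams per subcarrier, the worst-case price converges to exactly $\lceil a\rceil$ for every non-integer $a>0$. In networks of arbitrary size whose interference neighborhoods carry at most $L^a$ streams, it converges to exactly $1+a$ for every $a>1$. The upper bounds allow arbitrary patterns of large-scale gains, well-conditioned spatial correlation, and full spatial loading, and use no signaling at execution time. The lower bounds persist when the controllers share all past CSI and each broadcasts $O(L)$ bits before acting. For sum throughput, in contrast, local control is asymptotically lossless unless the rate per stream is nearly as small as $1/L$. The main tool is an emulation theorem: a profile of signal and interference levels that is centrally achievable with probability $P$ can be served locally, apart from roughly $\ln(1/P)/L$ streams.

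**Index Terms—** Massive MIMO, local CSI, coordinated scheduling and beamforming, long-term QoS, decentralized control, transportation inequality.

## I. Introduction

Dense reuse-1 radio access networks are increasingly divided among cell-level controllers. Each controller chooses users, powers, and beams from what it can measure, although its choices affect the quality of service (QoS) in other cells. Farajzadeh and Erol-Kantarci [1] proposed FedCritic-MIMO, which trains such controllers by exchanging critic parameters and then runs each actor locally. Their guarantee concerns the critic recursion. It leaves open the question on which the architecture rests: how close to centralized per-slot control can local actors come, however well they are trained?

Channel hardening suggests that the gap should vanish as the arrays grow. However, the leakage of a beam toward an unintended user does not harden. A centralized scheduler can choose, in every cell, users who happen to lie near the nulls of other cells' beams. A local controller can instead steer nulls toward users scheduled in advance, but only toward about $L$ of them.

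We find the exact worst-case outcome of this competition. For a network carrying up to $n$ streams per subcarrier, the price of local control is asymptotically $\lceil \ln n/\ln L\rceil$, away from the jumps. It equals two between $L$ and $L^2$ streams, three between $L^2$ and $L^3$, and so on. In arbitrarily large networks, the size of an interference neighborhood controls the price.

### A. Related Work

*1) Coordinated beamforming with limited CSI exchange:* Dahrouj and Yu [2] solved multi-cell power minimization under given signal-to-interference-plus-noise ratio (SINR) targets. Large-system analyses by Zakhour and Hanly [3] and by Lakshminarayana, Assaad, and Debbah [4] give asymptotically optimal beams built from local CSI and channel statistics. These are the closest positive results. They concern prescribed sets of users and a fixed number of cells. Other work treats statistical user selection with zero forcing [5], two-timescale power and beam design [6], and decentralized joint transmission at high SNR [7].

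*2) Opportunistic scheduling:* The use of multiuser diversity to avoid interference goes back to opportunistic nulling [8]. Gesbert and Kountouris [9] compared distributed and centralized scheduling through sum-rate scaling in the number of users. Our worst-case networks apply opportunistic nulling across a hierarchy of cells.

*3) Decentralized stochastic control:* Neely [10] characterized optimal distributed control under time-average constraints through correlated scheduling, and showed that a gap to centralized control can exist. Dobbe, Fridovich-Keil, and Tomlin [11] used rate-distortion theory to study the imitation of a centralized policy.

*4) Positioning of this work:* We know of no earlier determination of the worst-case gap for the entire long-term rate region, against a controller that adapts users, powers, and beams to all current channels. Several tools are borrowed. The coupling follows Marton's proof of the blowing-up lemma [12] and uses Talagrand's inequality [13]. Charging an adaptive choice to its entropy follows Russo and Zou [14]. We also use dependent rounding [15], a random-probe argument for singular values [16], interference prices [17], shifting [18], and Katona's circle argument [19].

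### B. Contributions

- We construct a local rule that emulates a centrally achievable set of transmissions. The number of streams it loses is controlled by the log-probability of achievability divided by $L$ (Theorem 1).
- We bound the price of local control for finite $L$, with no dependence on the number of cells (Theorem 2).
- We construct networks that match these bounds, even against delayed global CSI and $O(L)$ bits of same-slot signaling per controller (Theorem 3).
- We deduce the exact laws $\lceil a\rceil$ and $1+a$, and the asymptotic optimality of local control for sum throughput (Theorem 4, the main result).

## II. System Model

Logarithms are natural, $^*$ denotes conjugate transpose, and $\mathbf I$ is an identity matrix. The symbol $C$ denotes an absolute constant that may change between occurrences.

### A. Network Setting and Channel Modeling

We use the downlink model of [1]. Base station (BS) $b$ has $L$ antennas, between 1 and $M$ single-antenna users, and a per-slot power budget $P_b>0$ shared by $K$ subcarriers. It serves at most $S_b$ streams per subcarrier, where $1\le S_b\le L$. The BS of user $u$ is $b(u)$. The channel from $b$ to $u$ on subcarrier $k$ is

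$$h_{bku}=\sqrt{\beta_{bu}}\,x_{bku},\qquad x_{bku}=R_{bu}^{1/2}g_{bku},\qquad g_{bku}\sim\mathcal{CN}(0,\mathbf I).$$

The gains $\beta_{bu}\ge0$ are arbitrary, with $\beta_{b(u)u}>0$. The processes $g_{bku}(t)$ are independent, stationary, first-order Gauss–Markov processes with coefficient $\rho\in[0,1)$.

**Assumption 1.** For some $\kappa\ge1$ and all $b,u$, we have $\operatorname{tr}R_{bu}=L$ and $\kappa^{-1}\mathbf I\preceq R_{bu}\preceq\kappa\mathbf I$.

An action consists of beams $w_{ku}\in\mathbb C^L$ satisfying the stream and power limits. The power of a stream is $\|w_{ku}\|^2$, and unscheduled streams have $w_{ku}=0$. With unit noise power, the signal, interference plus noise, and rate are

$$s_{ku}=|h_{b(u)ku}^*w_{ku}|^2,\qquad I_{ku}=1+\sum_{j\ne u}|h_{b(j)ku}^*w_{kj}|^2,\qquad r_u=\frac1K\sum_k\ln\Big(1+\frac{s_{ku}}{I_{ku}}\Big).$$

Set $n=\sum_bS_b$ and $\Gamma=\max_u\sum_bP_b\beta_{bu}$.

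An *interference graph* is any undirected graph on the BSs. Let $N[b]$ consist of $b$ and its neighbors. The *degree* and *leakage* of the graph are

$$\Delta=\max_b\sum_{b'\in N[b]}S_{b'},\qquad \iota=\max_u\sum_{b\notin N[b(u)]}P_b\beta_{bu}.$$

The complete graph has $\Delta=n$ and $\iota=0$.

### B. Problem Formulation

All controllers know the channel statistics and share a random seed that is independent of the channels. We compare three classes of policies.

- **Centralized (cen):** the action may depend on all current and past channels.
- **Local (loc):** the action of BS $b$ depends only on the seed, the slot index, and its current outgoing channels $(h_{bku})_{k,u}$.
- **Signaling (sig):** each BS additionally knows all past channels in the network. Before acting, the BSs run an interactive broadcast protocol in which each sends at most $C_{\rm s}L$ bits, for a fixed $C_{\rm s}\ge1$. The transcript and the shared information determine who speaks next and when the protocol ends.

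Past actions, interference measurements, virtual queues, and parameters learned from them are all available to signaling policies.

For each class, let $\mathcal R$ be the closure of the set of nonnegative target vectors $(R_u^{\min})_u$ for which some policy satisfies the long-term QoS constraints

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,r_u(t)\ge R_u^{\min}\quad\text{for all }u.$$

These regions are compact, convex, and closed downward. For weights $\mu\ge0$, let $V(\mu)=\max_{R\in\mathcal R}\mu\cdot R$. The *price of local control* is

$$\Phi_{\rm loc}=\min\{t:\mathcal R_{\rm cen}\subseteq t\,\mathcal R_{\rm loc}\}=\sup_{\mu\ge0,\ \mu\ne0}\frac{V_{\rm cen}(\mu)}{V_{\rm loc}(\mu)},$$

where the equality follows from convex separation. Define $\Phi_{\rm sig}$ in the same way. Then $1\le\Phi_{\rm sig}\le\Phi_{\rm loc}$. By stationarity, $V_{\rm cen}(\mu)$ is the supremum of $\mathbb E\sum_u\mu_ur_u$ over randomized one-slot rules.

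## III. Reformulation in Terms of Transmission Plans

Fix $0<\epsilon\le1/100$ in Sections III and IV. We summarize a centralized action by three numbers per stream and discard its beams.

A *plan* $z$ for one subcarrier consists of a set $\mathcal A$ of users and positive labels $(\hat s_u,\hat I_u,\hat p_u)_{u\in\mathcal A}$. The part $\mathcal A_b$ of $\mathcal A$ in cell $b$ must satisfy $|\mathcal A_b|\le S_b$. We write $|z|=|\mathcal A|$ and $\hat r_u=\ln(1+\hat s_u/\hat I_u)$, and we omit the subcarrier index.

Let $\mathcal E_z$ be the event that there are beams for the users of $\mathcal A$, with all other beams zero, such that

$$s_u\ge\hat s_u,\qquad I_u\le\hat I_u,\qquad\|w_u\|^2\le\hat p_u\qquad(u\in\mathcal A).\tag{1}$$

Call $u$ *weak* if $\hat s_u<\epsilon^2\hat I_u/4$. The plan is *regular* if each cell has at most one weak user. The next lemma lets us restrict attention to regular plans.

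**Lemma 1 (Removing weak streams).** For every channel realization and feasible action, there is a random feasible action with two properties. Every stream retains at least $1-2\epsilon$ times its rate in expectation. In each cell and on each subcarrier, at most one scheduled stream has SINR below $\epsilon^2$.

*Proof:* See Appendix A.

## IV. Proposed Local Emulation of Centralized Control

### A. Design Rationale

The shared seed can select a plan, but the actual channel will usually lie outside $\mathcal E_z$. Each BS therefore draws a nearby virtual channel, together with the beams it would use there. It removes the few beam directions on which the two channels differ greatly. It then repairs the remaining error exactly at the users it harms most. Randomly omitting a small fraction of the users frees the dimensions needed for this repair.

Fix a regular plan with $\Pr(\mathcal E_z)>0$. BSs with no user in the plan stay silent. Put

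$$q=\lceil\epsilon L\rceil,\qquad m=L+2q,\qquad\tau^2=c_0\epsilon^7\kappa^{-4},$$

where $c_0>0$ is a sufficiently small absolute constant. In the construction we assume $L\ge C_0\epsilon^{-3}$ for a sufficiently large absolute $C_0$. In particular, $q\le2\epsilon L$ and $m\le2L$.

### B. Channel Transport

Let $G_b=(g_{bu})_{u\in\mathcal A}$, and let $\mathbb P_b$ be its law. On $\mathcal E_z$, select beams satisfying (1) as a measurable function of $(G_b)_b$. This is possible because (1) is semialgebraic.

Let $\mathbb Q_b$ be the law of $G_b$ conditioned on $\mathcal E_z$. Relative entropy with respect to a product measure is superadditive, so

$$\sum_b\mathrm{KL}(\mathbb Q_b\|\mathbb P_b)\le\ln\frac1{\Pr(\mathcal E_z)}.$$

Talagrand's inequality [13], in the complex normalization, states that any law $\mathbb Q$ can be coupled with $\mathbb P=\mathcal{CN}(0,\mathbf I)$ at mean squared distance at most $\mathrm{KL}(\mathbb Q\|\mathbb P)$. Using this coupling, BS $b$ draws $G_b'\sim\mathbb Q_b$ from its actual $G_b$. It then draws a beam matrix $W'$ from the conditional law of its selected beams, given $\mathcal E_z$ and that its channel equals $G_b'$. Both draws are local.

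For a fixed BS, let $X$ and $X'$ have rows $x_u^*$ and $x_u'^*$, $u\in\mathcal A$, formed from $G_b$ and $G_b'$. Put $\Xi=X-X'$. Then

$$\sum_b\mathbb E\|\Xi^b\|_F^2\le\kappa\ln\frac1{\Pr(\mathcal E_z)}.\tag{2}$$

Write $Y=X'W'=D+O$, where $D$ contains the entries $Y_{jj}$, $j\in\mathcal A_b$, and $O$ contains all other entries. Denote row $u$ of $O$ by $O_u$. Interference is a sum over BSs, so its mean depends only on their marginal laws. Hence (1) gives

$$1+\sum_b\beta_{bu}\mathbb E\|O_u^b\|^2\le\hat I_u\qquad(u\in\mathcal A).\tag{3}$$

Almost surely, we also have $\|W'\|_F^2\le\sum_{j\in\mathcal A_b}\hat p_j$ and $\beta_{bj}|Y_{jj}|^2\ge\hat s_j$. Every non-weak $j\in\mathcal A_b$ satisfies

$$\|O_j\|\le(2/\epsilon)|Y_{jj}|.\tag{4}$$

### C. Beam Deflation

Let $\mathcal U$ be spanned by the right singular vectors of $\Xi$ with singular values above $\tau\sqrt L$. Let $\Pi$ be the orthogonal projector in $\mathbb C^{\mathcal A_b}$ onto $W'^*\mathcal U$. The columns $v_j$ of $W'(\mathbf I-\Pi)$ are orthogonal to $\mathcal U$, so

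$$\|\Xi v_j\|\le\tau\sqrt L\,\|v_j\|.\tag{5}$$

If $\mathcal U=\{0\}$, set $J=\emptyset$. Otherwise, let $J$ contain the weak user of the cell, if there is one, and all $j$ with $\Pi_{jj}>(\epsilon\tau/3)^2$. Since $\operatorname{tr}\Pi\le\dim\mathcal U\le\|\Xi\|_F^2/(\tau^2L)$,

$$|J|\le\frac{10\|\Xi\|_F^2}{\epsilon^2\tau^4L}.\tag{6}$$

Put $\mathcal S=\mathcal A_b\setminus J$. For $u\in\mathcal A\setminus J$ and $j\in\mathcal S$, define target amplitudes and errors by

$$T_{jj}=Y_{jj},\qquad T_{uj}=[O(\mathbf I-\Pi)]_{uj}\ \ (u\ne j),\qquad E_{uj}=x_u^*v_j-T_{uj}.$$

Because $\mathbf I-\Pi$ is a contraction,

$$\sum_{j\in\mathcal S\setminus\{u\}}|T_{uj}|^2\le\|O_u\|^2.\tag{7}$$

### D. Interference-Priced Repair

The seed supplies prices $\lambda\in\mathbb R_+^{\mathcal A}$, whose law is chosen in Appendix D. Independently, it supplies a set $\mathcal T$ that contains each user of $\mathcal A$ independently with probability $1-10\epsilon$.

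BS $b$ sorts $\mathcal A$ by decreasing $a_u=\lambda_u\beta_{bu}$ and cuts the list into consecutive blocks $\mathcal B_1,\mathcal B_2,\ldots$ of size $m$. The last block may be incomplete. Let $\alpha_i=\min_{u\in\mathcal B_i}a_u$ for complete blocks and $\alpha_i=0$ otherwise. Put $\alpha=\sum_i\alpha_i$ and $F=\mathcal B_1\cap\mathcal T$. The ordering gives

$$a_u\le\alpha\quad(u\notin\mathcal B_1),\qquad\sum_{u\notin\mathcal B_1}a_u\le m\alpha.\tag{8}$$

A set in the subscript of $X$ selects rows.

**Lemma 2 (Conditioning of the actual channel).** For every $\lambda$, the following hold together with probability at least $1-1/L$.

- (G1) For all $j\in\mathcal A_b$: $\|x_j\|^2\le2\kappa L$ and $X_{F\cup\{j\}}X_{F\cup\{j\}}^*\succeq\frac{\epsilon^2L}{e^3\kappa}\mathbf I$.
- (G2) $\sum_{u\in\mathcal A\setminus\mathcal B_1}a_ux_ux_u^*\preceq56\kappa L\alpha\,\mathbf I$.
- (G3) For all $J'$ with $|J'|\le q$: $\sum_{u\in\mathcal A\setminus J'}\min(a_u,\alpha)\,x_ux_u^*\succeq\frac{\epsilon^3L\alpha}{4e^4\kappa}\mathbf I$.

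*Proof:* See Appendix B.

The BS stays silent if one of these properties fails or if $|J|\ge q$. Otherwise, for each $j\in\mathcal S$, it takes the minimum-norm solution $\psi_j$ of

$$x_u^*\psi_j=E_{uj}\quad\text{for all }u\in(F\cup\{j\})\setminus J,\tag{9}$$

and sets $w_j=v_j-\psi_j$. It transmits the beams $w_j/(1+\epsilon)$ for $j\in\mathcal S\cap\mathcal T$.

**Lemma 3 (Repair).** If the BS is not silent, then $\sum_{j\in\mathcal S}\|w_j\|^2\le(1+\epsilon)^2\|W'\|_F^2$, and $x_j^*w_j=Y_{jj}$ for all $j\in\mathcal S$. The residuals $\delta_u=\sum_{j\in\mathcal S}|x_u^*w_j-T_{uj}|^2$ satisfy

$$\sum_{u\in\mathcal T\setminus J}a_u\delta_u\le\epsilon^2\sum_{u\in\mathcal A}a_u\|O_u\|^2.\tag{10}$$

*Proof:* See Appendix C.

### E. Performance Guarantees

**Theorem 1 (Local emulation).** Let $z$ be a regular plan with $\Pr(\mathcal E_z)>0$. There is a local rule in which BS $b$ reads only $(h_{bu})_{u\in\mathcal A}$, serves only users of $\mathcal A_b$, and uses power at most $\sum_{u\in\mathcal A_b}\hat p_u$. It gives every $u\in\mathcal A$ an expected rate of at least $(1-30\epsilon)\hat r_u$, apart from a deterministic set of *exceptional* users of size at most

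$$\frac{C\kappa^9}{\epsilon^{18}}\cdot\frac{\ln(1/\Pr(\mathcal E_z))+|z|}{L}.$$

*Proof:* See Appendix D.

The exceptional streams are few, but they could carry most of the weight. We therefore apply Theorem 1 separately to groups of streams whose weighted rates differ by a factor somewhat smaller than $L$.

**Theorem 2 (Achievability).** There is an absolute constant $C_1$ with the following property. Consider an interference graph with degree $\Delta$ and leakage $\iota\le\epsilon/\kappa$. Put

$$\Lambda=\ln\big(3KLM\Delta\ln(3+\Gamma)\big),\qquad\ell=\Big\lfloor\ln\frac{\epsilon^{20}L}{C_1\kappa^9\Lambda^2}\Big\rfloor,\qquad\ell'=\Big\lceil\ln\frac\Delta\epsilon\Big\rceil+1,$$

and suppose $\ell\ge1$. Then:

(a) $(1-C\epsilon)\Phi_{\rm loc}\le1+\ell'/\ell$.

(b) If the graph is complete, $(1-C\epsilon)\Phi_{\rm loc}\le\lceil\ell'/\ell\rceil$.

(c) Let $\bar r=\ln(1+L\Gamma(KM\Delta/\epsilon)^2)$. If all $\mu_u\in[0,1]$ and $V_{\rm cen}(\mu)\ge n\bar re^{2-\ell}/\epsilon$, then $V_{\rm loc}(\mu)\ge(1-C\epsilon)V_{\rm cen}(\mu)$.

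*Proof:* See Appendix E.

## V. Worst-Case Networks and the Exact Price

### A. Hierarchical Networks

Fix integers $1\le d_1\le d_2<H$ and $0<\epsilon\le2^{-C_{\rm s}-1}$. Put

$$B=\lceil(2L/\epsilon)^{1/d_1}\rceil,\qquad\eta=\frac{(1-\rho^2)\epsilon^4}{4e^4}.$$

The BSs form a complete $B$-ary tree with levels $0,\ldots,H-1$. Take $K=S_b=P_b=1$ and $R_{bu}=\mathbf I$. Every direct gain is $\sigma/L$. A BS has gain $\beta_\times$ to the users of its descendants between $d_1$ and $d_2$ levels below it. All other gains are zero. Each cell has $M=\lceil(2H\beta_\times/\epsilon)^H/\epsilon\rceil$ users, and users at level $i$ have weight $\mu_u=B^{-i}$.

We allow either of two settings.

- *Bounded SNR:* $\sigma=1$ and $\beta_\times=1/(\epsilon\eta)$. Here $M$ does not depend on $L$.
- *Strongest-BS association:* $\beta_\times=L^{1/\epsilon}$ and $\sigma=2L\beta_\times$. Here every direct gain exceeds every cross gain.

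Let $\nu$ be the largest size of a subset of $\{0,\ldots,H-1\}$ in which no two elements differ by a number in $[d_1,d_2]$.

**Theorem 3 (Converse).** In both settings,

$$\liminf_{L\to\infty}\frac{V_{\rm cen}(\mu)}{V_{\rm sig}(\mu)}\ge\frac{(1-2\epsilon)H}{\nu+2H^3\epsilon}.$$

*Proof:* See Appendix F.

### B. The Exact Price

Fix $\kappa$, $\rho$, and $C_{\rm s}$. Call a network *admissible* if it satisfies Assumption 1 and $K,M,\Gamma\le L^{\ln L}$. This permits any polynomial growth of these three quantities.

**Theorem 4 (Main result).** Let $\Phi$ denote either $\Phi_{\rm loc}$ or $\Phi_{\rm sig}$.

(i) For every non-integer $a>0$, with the supremum over admissible networks having $n\le L^a$,

$$\lim_{L\to\infty}\sup\Phi=\lceil a\rceil.$$

(ii) For every $a>1$, with the supremum over admissible networks of any size that have an interference graph with $\Delta\le L^a$ and $\iota\le1/\ln L$,

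$$\lim_{L\to\infty}\sup\Phi=1+a.$$

(iii) Fix $c>0$. Consider admissible networks of any size that have an interference graph with $\Delta\le L^{\ln L}$ and $\iota\le1/\ln L$. Uniformly over these networks and all weights $\mu_u\in[0,1]$ with $V_{\rm cen}(\mu)\ge nL^{c-1}$,

$$V_{\rm loc}(\mu)/V_{\rm cen}(\mu)\to1.$$

Parts (i) and (ii) remain true if every user must be associated with its strongest BS.

*Proof:* See Appendix G.

**Remark 1.** Taking all $\mu_u=1$ in (iii) gives the statement about sum throughput. For general weights the condition $c>0$ is needed. The two-level tree with strongest-BS association has $V_{\rm cen}(\mu)\ge n/L$ for large $L$, and its ratio $V_{\rm cen}/V_{\rm sig}$ is close to two when $\epsilon$ is small.

**Remark 2.** The converse needs only that, given the shared information, the current channels are independent Gaussians whose covariances are bounded below by a fixed positive multiple of $\mathbf I$. It therefore also holds if every BS observes all current $g_{bku}$ in independent Gaussian noise of fixed variance. Thus critic exchange as in [1], noisy cross-link estimates, and $O(L)$-bit neighbor summaries cannot lower the limiting worst-case price.

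**Remark 3.** The local policies need accurate outgoing CSI, including CSI toward scheduled users of other cells. They are built from a centralized policy, and we make no claim about efficient computation or learning. The constants in Theorem 2 are too large to give numerical guarantees at present array sizes. For integer $a$, the proof of (i) places all limit points in $[a,a+1]$.

## VI. Conclusion

Large arrays make local control asymptotically sufficient for throughput, but not for arbitrary long-term QoS targets. The worst-case loss is the staircase $\lceil a\rceil$ in the size of the network and the line $1+a$ in the size of an interference neighborhood. Policies without execution-time signaling attain both laws, and neither delayed global CSI nor $O(L)$-bit messages improve them. The extremal networks are specified by gain matrices. The exact price under planar path-loss geometry, and under pilot contamination, remains open.

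## Appendix A: Proof of Lemma 1

First delete the streams with zero SINR. On one subcarrier, let $\gamma_j=s_j/I_j$, $p_j=\|w_j\|^2$, and $c_j=\max(1,\epsilon/\gamma_j)$. We construct multipliers $\xi_j\in[0,c_j]$ by dependent rounding [15], starting from $\xi_j=1$.

Suppose two streams $i,j$ of one cell have multipliers strictly inside their intervals. Move $(\xi_i,\xi_j)$ along $\pm(1/p_i,-1/p_j)$ until one reaches an endpoint, choosing the sign at random so that the move has mean zero. Repeat until each cell has at most one interior multiplier. Each move preserves the cell's power and the means of the multipliers. It does not increase the mean product of two distinct multipliers. Hence $\mathbb E\xi_j=1$ and $\mathbb E\xi_i\xi_j\le1$ for $i\ne j$.

Use the beams $\sqrt{\xi_j}w_j$, and let $\tilde I_j$ be the resulting interference plus noise. Then $\mathbb E[\xi_j\tilde I_j]\le I_j$. Concavity in $\xi_j$, followed by Jensen's inequality under the probability measure with density $\xi_j$, gives

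$$\mathbb E\ln\Big(1+\frac{\xi_js_j}{\tilde I_j}\Big)\ge\frac1{c_j}\mathbb E\Big[\xi_j\ln\Big(1+\frac{c_js_j}{\tilde I_j}\Big)\Big]\ge\frac{\ln(1+c_j\gamma_j)}{c_j}.$$

Finally, delete all streams that have $\xi_j=c_j$ and SINR below $\epsilon^2$. This costs stream $j$ at most $\epsilon^2\Pr(\xi_j=c_j)\le\epsilon^2/c_j$, and it can only help the other streams.

If $\gamma_j\ge\epsilon$, the remaining expected rate is at least $\ln(1+\gamma_j)-\epsilon^2$. Otherwise it is at least $(\gamma_j/\epsilon)(\ln(1+\epsilon)-\epsilon^2)$. Both are at least $(1-2\epsilon)\ln(1+\gamma_j)$. ∎

## Appendix B: Proof of Lemma 2

*A singular-value bound.* Let $A=\kappa^{-1/2}G+A_0$ be an $m_1\times m_2$ matrix. Here $G$ has independent $\mathcal{CN}(0,1)$ entries, $A_0$ is independent of $G$, and $p=m_1-m_2\ge1$. We claim that, for $\theta>0$,

$$\Pr\Big(s_{\min}(A)^2\le\frac{\theta p^2}{e^2\kappa m_1}\Big)\le\theta^p.\tag{11}$$

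By scaling and conditioning, assume $\kappa=1$ and $A_0$ is fixed. Put $Q=(A^*A)^{-1}$. For a unit vector $v$, the quantity $1/(v^*Qv)$ is the squared distance from $Av$ to the independent subspace $A(v^\perp)$, which has codimension $p+1$. It is a noncentral chi-square variable given that subspace, so it stochastically dominates a sum of $p+1$ independent unit exponentials. Hence $\mathbb E(v^*Qv)^p\le1/p!$.

Following the probe idea of [16], take an independent $\zeta\sim\mathcal{CN}(0,\mathbf I)$. Projecting $\zeta$ onto the top eigenvector of $Q$ gives the first inequality in

$$p!\,\mathbb E\|Q\|^p\le\mathbb E(\zeta^*Q\zeta)^p\le\frac{\mathbb E\|\zeta\|^{2p}}{p!}\le\frac{m_1^p}{p!}.$$

Markov's inequality and $p!\ge(p/e)^p$ prove (11). By Assumption 1, the bound applies to tall row submatrices of $X$ and to the adjoints of wide ones.

*Property (G1).* Chernoff's bound gives $\Pr(\|x_j\|^2>2\kappa L)\le(2/e)^L$. Next, $\mathbb E|F|\le(1-6\epsilon)L$ and $L-q-1\ge(1-3\epsilon)L$. By Hoeffding's inequality, $|F|+1\le L-q$ except with probability $e^{-9\epsilon^2L}$. The set $F$ is independent of $X$. Applying (11) to $X_{F\cup\{j\}}^*$ with $\theta=1/e$ gives failure probability at most $e^{-q}$ for each $j$.

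*Property (G2).* The case $\alpha=0$ is immediate from (8). Otherwise, fix a unit vector $v$. The sum $\sum_{u\notin\mathcal B_1}a_u|x_u^*v|^2$ consists of independent exponentials with means at most $\kappa a_u$. By (8), its moment generating function at $1/(2\kappa\alpha)$ is at most $e^m$. So the sum exceeds $14\kappa\alpha L$ with probability at most $e^{-5L}$. A $1/2$-net of the sphere has at most $5^{2L}$ points and controls the quadratic form within a factor of four. Thus (G2) fails with probability at most $e^{-L}$.

*Property (G3).* Call a complete block *sound* if every choice of $L+q$ of its rows has $s_{\min}^2\ge\epsilon^3L/(4e^4\kappa)$. Apply (11) with $\theta=q/(e^2m)$ and use $\binom mq\le(em/q)^q$. Each complete block is then sound except with probability $e^{-q}$. By Markov's inequality, the $\alpha_i$ of the sound blocks sum to at least $\alpha/2$, except with probability $2e^{-q}$. Since $\min(a_u,\alpha)\ge\alpha_i$ on $\mathcal B_i$, summing over the sound blocks gives (G3).

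Because $|\mathcal A_b|\le L$, the total failure probability is at most

$$L(2/e)^L+e^{-9\epsilon^2L}+(L+2)e^{-\epsilon L}+e^{-L}.$$

This is at most $1/L$ when $L\ge C_0\epsilon^{-3}$. ∎

## Appendix C: Proof of Lemma 3

Put $\Omega=\sum_{j\in\mathcal S}\|v_j\|^2\le\|W'\|_F^2$ and $\Theta=\sum_{u\in\mathcal A}a_u\|O_u\|^2$.

*Size of the error.* For $u\notin J$ and $j\in\mathcal S$,

$$x_u'^*v_j-T_{uj}=-(D\Pi)_{uj}-\mathbf 1\{u=j\}(O\Pi)_{jj}.$$

Row $u$ of this matrix vanishes unless $u\in\mathcal S$ and $\Pi\ne0$. In that case $u$ is not weak. By (4), the norm of the row is then at most

$$(|Y_{uu}|+\|O_u\|)\sqrt{\Pi_{uu}}\le\tau|Y_{uu}|.$$

Together with (5) and (G1), this gives, for $u\in\mathcal S$,

$$(1-\tau)|Y_{uu}|\le|x_u'^*v_u|\le2\sqrt{\kappa L}\,\|v_u\|.$$

Hence $|Y_{uu}|\le4\sqrt{\kappa L}\|v_u\|$. Adding the contribution of $\Xi$ from (5) yields

$$\|E\|_F^2\le25\tau^2\kappa L\Omega.\tag{12}$$

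*Power and signal.* The lower bound in (G1) is inherited by subsets of rows. Therefore (9) is solvable, and

$$\sum_j\|\psi_j\|^2\le C\tau^2\kappa^2\epsilon^{-2}\Omega\le\epsilon^2\Omega.\tag{13}$$

This proves the power bound. Equation (9) with $u=j$ gives $x_j^*w_j=Y_{jj}$.

*A lower bound on the virtual leakage.* Apply (G3) to $v_j$ with $J'=J\cup\{j\}$, and sum over $j\in\mathcal S$. Since $x_u^*v_j=T_{uj}+E_{uj}$, (7) and (12) give

$$\frac{\epsilon^3L\alpha\Omega}{4e^4\kappa}\le2\Theta+50\tau^2\kappa L\alpha\Omega.$$

For small $c_0$ the last term is at most half of the left side. Hence $L\alpha\Omega\le C\kappa\epsilon^{-3}\Theta$.

*Residual interference.* By (9), $\delta_u=0$ for $u\in F\setminus J$. The other users of $\mathcal T\setminus J$ lie outside $\mathcal B_1$. Using (8), (G2), (12), and (13),

$$\sum_{u\in\mathcal T\setminus J}a_u\delta_u\le2\alpha\|E\|_F^2+112\kappa L\alpha\sum_j\|\psi_j\|^2\le C\tau^2\kappa^3\epsilon^{-2}L\alpha\Omega\le C\tau^2\kappa^4\epsilon^{-5}\Theta.$$

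The right side is at most $\epsilon^2\Theta$ for small $c_0$. ∎

## Appendix D: Proof of Theorem 1

If $L<C_0\epsilon^{-3}$, declare all users exceptional. Otherwise use the rule of Section IV. Its power bound follows from Lemma 3.

*Choice of prices.* Let $\delta_u^b$ be the residual of BS $b$ when that BS is not silent and $u\in\mathcal T\setminus J^b$. Set $\delta_u^b=0$ otherwise. For fixed prices, define

$$f_u(\lambda)=\sum_b\beta_{bu}\mathbb E\,\delta_u^b.$$

This is finite by (12) and (13). By (10) and (3),

$$\lambda\cdot f(\lambda)\le\epsilon^2\,\lambda\cdot\hat I\qquad\text{for every }\lambda\ge0.\tag{14}$$

The convex hull of the vectors $f(\lambda)$ meets the open set $\{y:y_u<2\epsilon^2\hat I_u\text{ for all }u\}$. Otherwise, separation would give a nonzero $\lambda\ge0$ with $\lambda\cdot y\ge2\epsilon^2\lambda\cdot\hat I$ throughout the hull, contradicting (14). We can therefore draw $\lambda$ from a finitely supported law such that

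$$\sum_b\beta_{bu}\mathbb E\,\delta_u^b\le2\epsilon^2\hat I_u\qquad\text{for all }u.\tag{15}$$

*Exceptional users.* Say that $u\in\mathcal A_b$ is *dropped* if $u\in J^b$ or BS $b$ is silent. If $|J^b|\ge q$, then $|\mathcal A_b|\le L\le|J^b|/\epsilon$. By (2), (6), and Lemma 2, the expected number of dropped users is at most

$$\frac{10\kappa\ln(1/\Pr(\mathcal E_z))}{\epsilon^3\tau^4L}+\frac{|z|}L.$$

Declare a user exceptional if it is dropped with probability above $\epsilon$. Dividing the display by $\epsilon$ and substituting $\tau$ gives the stated count.

*Rates.* Let $u$ be non-exceptional. Let $\mathcal V$ be the event that $u\in\mathcal T$ and $u$ is not dropped, so $\Pr(\mathcal V)\ge1-11\epsilon$. Consider the beams before their final scaling. On $\mathcal V$ the signal is at least $\hat s_u$. By (7), the interference plus noise is at most

$$\bar I=1+\sum_b\beta_{bu}\big[(1+\epsilon)\|O_u^b\|^2+2\delta_u^b/\epsilon\big].$$

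Equations (3) and (15) give $\mathbb E\bar I\le(1+5\epsilon)\hat I_u$.

The function $\phi(y)=\ln(1+\hat s_u/(y\hat I_u))$ is convex, with $\phi(1)=\hat r_u$ and $-\hat r_u\le\phi'(1)\le0$. Also $\mathbb E[\mathbf 1_{\mathcal V}(\bar I/\hat I_u-1)]\le16\epsilon$. The tangent at $y=1$ therefore gives

$$\mathbb E[\mathbf 1_{\mathcal V}\,\phi(\bar I/\hat I_u)]\ge(1-27\epsilon)\hat r_u.$$

Dividing all beams by $1+\epsilon$ reduces each rate by a factor of at most $(1+\epsilon)^2$. ∎

## Appendix E: Proof of Theorem 2

Fix $\mu\ne0$ and write $V=V_{\rm cen}(\mu)$. Put $c_u=\ln(1+LP_{b(u)}\beta_{b(u)u}/K)$ and $\vartheta=\epsilon/(KM\Delta)$.

*Step 1: A lower bound on $V$.* Color the graph properly with $\Delta$ colors, and choose a color uniformly. Each BS of that color serves a uniformly chosen user, with maximum-ratio beams of power $P_b/K$. The interference at that user is independent of its direct channel and has mean at most $\kappa\iota\le1$.

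Since $\mathbb E\|x\|^2=L$ and $\mathbb E\|x\|^4\le2L^2$, the Paley–Zygmund inequality gives $\Pr(\|x\|^2\ge L/2)\ge1/8$. By Jensen's inequality, a served user has mean rate at least $c_u/32$. Thus

$$\sum_u\mu_uc_u\le32M\Delta V.\tag{16}$$

*Step 2: Labels.* Take a centralized one-slot rule of value at least $(1-\epsilon)V$ that schedules no user of weight zero, and apply Lemma 1. For each stream, round $s$ down and $I$ up to integer powers of $e^\epsilon$. Round its power up to a multiple of $\epsilon P_b/(KL)$.

The resulting plans are regular. The rate $\hat r$ of each stream is at least $e^{-2\epsilon}$ times its actual rate. The power labels of BS $b$ sum to at most $(1+\epsilon)P_b$ over all subcarriers. Call $\omega=\mu_u\hat r$ the *worth* of a stream. Total worth is always averaged over subcarriers, so its expectation lies between $(1-5\epsilon)V$ and $V$.

*Step 3: Pruning.* Make three deletions, in this order.

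1. Delete streams with $\|x_{b(u)ku}\|^2>L/\vartheta^2$, with $I>(1+L\Gamma)/\vartheta^2$, or with $s<\vartheta c_u$. Each pair $(k,u)$ then has at most
$$A=\Big(1+\frac{KL}\epsilon\Big)\Big(2+\frac1\epsilon\ln\frac{K(1+L\Gamma)}{\vartheta^3}\Big)^2$$
possible label triples.
2. Simultaneously delete every stream for which some stream on the same subcarrier, in the same or an adjacent cell, has at least $\Delta/\epsilon$ times its worth.
3. Put $\theta=\vartheta^2/A$. Call a triple *rare* for $(k,u)$ if the probability that this stream survives the first two deletions with that triple is below $\theta$. Delete streams carrying rare triples.

In the second deletion, each stream removes at most $\Delta$ others, each having at most $\epsilon/\Delta$ times its worth. The expected loss is at most $\epsilon V$.

The first two tests of the first deletion each apply with probability at most $\vartheta^2$, by Markov's inequality. The third deletion also applies with probability at most $\vartheta^2$. The rate of a stream is at most $c_u(1+K\|x_{b(u)ku}\|^2/L)$, whose $L^2$ norm is at most $3Kc_u$. By Cauchy–Schwarz, the first and third deletions cost user $u$ an expected rate of at most

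$$\vartheta c_u+3\sqrt3K\vartheta c_u\le7\epsilon c_u/(M\Delta).$$

By (16), their weighted cost is at most $224\epsilon V$.

*Step 4: Bands.* For an integer $y$, let $Z_{k,y}$ be the random plan formed by the remaining streams on subcarrier $k$ with $y\le\ln\omega<y+\ell$. Deleting streams only reduces interference. So whenever $Z_{k,y}=z$, the channels on subcarrier $k$ lie in $\mathcal E_z$, and therefore $\Pr(\mathcal E_z)\ge\Pr(Z_{k,y}=z)$.

The plan $Z_{k,y}$ is determined by the indicators of the pairs (user, triple) that it contains. Each indicator has mean $\pi=0$ or $\pi\ge\theta$, and hence entropy at most $\pi\ln(e/\theta)$. Subadditivity of the entropy $\mathsf H$ gives

$$\sum_z\Pr(Z_{k,y}=z)\ln\frac1{\Pr(\mathcal E_z)}\le\mathsf H(Z_{k,y})\le\ln\frac e\theta\;\mathbb E|Z_{k,y}|\le\frac{C\Lambda}\epsilon\,\mathbb E|Z_{k,y}|.$$

Worths within a band differ by a factor of at most $e^\ell$. By Theorem 1, the exceptional streams of $Z_{k,y}$ therefore account for at most a fraction $C\kappa^9\epsilon^{-19}\Lambda e^\ell/L$ of its expected worth.

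Call a stream *good* if it is exceptional in none of the bands containing it. Each stream lies in $\ell\le\Lambda$ bands. So the streams that are not good have expected worth at most

$$C\kappa^9\epsilon^{-19}\Lambda^2e^\ell V/L\le\epsilon V$$

when $C_1$ is large enough. The good streams thus have expected worth at least $(1-C\epsilon)V$.

*Step 5: The local policy.* The seed simulates Steps 2–4 on an independent copy of the channels. It selects bands on each subcarrier as described below. The BSs emulate the selected plans on the actual channels by Theorem 1, with independent randomness for different plans. They then divide all powers by $1+\epsilon$, which restores the budgets.

For (b), the second deletion leaves all log-worths on a subcarrier in an interval $[y,y+\ell')$ with integer $y$. This interval is covered by $\lceil\ell'/\ell\rceil$ bands. Select the one whose good streams have the largest worth.

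For (c), all remaining worths are at most $\bar r$. Streams of worth below $\epsilon V/n$ contribute at most $\epsilon V$. By hypothesis, all other streams lie in a single band, and we select it.

For (a), select all bands with $y\equiv y_0\pmod{\ell+\ell'}$, where $y_0$ is a uniformly random residue. Each stream is selected with probability $\ell/(\ell+\ell')$. By the second deletion, streams in different selected bands belong to distinct, non-adjacent cells.

Let $I'$ be the interference that a user receives from other bands. It involves only BSs outside the user's band, so it is independent of the user's within-band pair $(s,I)$. Those BSs do not read their channels to this user on this subcarrier. Hence $\mathbb EI'\le(1+\epsilon)\kappa\iota\le2\epsilon$. Since $I\ge1$,

$$\ln\Big(1+\frac s{I+I'}\Big)\ge\frac1{1+I'}\ln\Big(1+\frac sI\Big).$$

By Jensen's inequality, this costs a factor of at most $1+2\epsilon$.

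In each case, every selected good stream receives at least $(1-C\epsilon)\hat r$ in expectation. This proves (a)–(c). ∎

## Appendix F: Proof of Theorem 3

Put $c_\sigma=\ln(1+\sigma)$.

*Centralized value.* Process the tree from the root downward. Each BS chooses the first of its users who receives interference at most $\epsilon/H$ from every ancestor. It serves that user with a full-power maximum-ratio beam, and stays silent if there is no such user.

The ancestors' beams are independent of the channels into this cell. Given those beams, the users qualify independently, each with probability at least $(\epsilon/(2H\beta_\times))^H$. Some user therefore qualifies with probability at least $1-e^{-1/\epsilon}\ge1-\epsilon$. The choice is independent of the direct channels, and $\mathbb E[L/\|g\|^2]=L/(L-1)$. Jensen's inequality gives

$$V_{\rm cen}(\mu)\ge(1-2\epsilon)(1-1/L)Hc_\sigma.\tag{17}$$

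*Signaling policies cannot find the nulls.* Fix a signaling policy and a slot. Assign each silent BS its first user. Consider a BS $b$ and a descendant $d\in[d_1,d_2]$ levels below it, with chosen user $u$. Call the pair *protected* if $|g_{bu}^*w_b|^2<\eta\|w_b\|^2$, where $w_b$ is the beam of $b$.

Condition on the seed, the past, and the current outgoing channels of all BSs other than $b$. The transcript is then determined by the bits that $b$ sends. So there are at most $2^{C_{\rm s}L+1}$ possible lists of users chosen by its $B^d$ descendants at distance $d$. For each list, the matrix of channels from $b$ has the form required by (11), with $\kappa=1/(1-\rho^2)$.

Put $m_1=\lceil\epsilon B^d\rceil\ge2L$. If $m_1$ of these pairs are protected, some $m_1\times L$ submatrix has $s_{\min}^2<\eta m_1$. By (11) with $\theta=\epsilon^4/e^2$, a given submatrix does so with probability at most $(\epsilon^2/e)^{m_1}$. A union bound over lists and submatrices gives probability at most

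$$2^{C_{\rm s}L+1}(e/\epsilon)^{m_1}(\epsilon^2/e)^{m_1}\le2^{C_{\rm s}L+1}\epsilon^{2L}\le\epsilon.$$

The expected fraction of protected pairs is thus at most $2\epsilon$. Consequently, an independent, uniformly random root-to-leaf path contains a protected pair with probability at most $H^2\epsilon$.

*Rates along a path.* The weighted sum rate equals the mean, over this random path, of the sum of its $H$ rates. Let $p_i\le1$ and $I_i$ be the power and the interference plus noise at level $i$. Let $Y_i$ be the largest value of $\|g\|^2/L$ among the direct channels of that cell. The rate at level $i$ is at most

$$\tilde r_i+(Y_i-1)^+c_\sigma,\qquad\text{where }\tilde r_i=\ln(1+\sigma p_i/I_i)\le c_\sigma.$$

Since $\ln M=o(L)$, Chernoff's bound gives $\mathbb E(Y_i-1)^+=o(1)$.

Suppose the path has no protected pair. Put $\chi=\sigma/(\eta\beta_\times)$, $x_i=\sigma p_i$, and $y_i=\max\{x_{i'}:d_1\le i-i'\le d_2\}$, where an empty maximum is zero. Then $I_i\ge1+y_i/\chi$. For all $x,y\ge0$,

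$$1+\frac x{1+y/\chi}\le(1+\chi)\max\Big(1,\frac{1+x}{1+y}\Big).$$

This is immediate for $x\le y$, and follows for $x>y$ by comparing slopes in $x$. Therefore

$$\sum_i\tilde r_i\le H\ln(1+\chi)+\int_0^{c_\sigma}\big|\{i:\ln(1+y_i)<t\le\ln(1+x_i)\}\big|\,dt.$$

No two levels in the set under the integral differ by a number in $[d_1,d_2]$. The integral is thus at most $\nu c_\sigma$.

In both gain settings, $\ln(1+\chi)\le2\epsilon c_\sigma$ for large $L$. Paths with a protected pair contribute at most $H^3\epsilon c_\sigma$ to $\mathbb E\sum_i\tilde r_i$. These bounds hold in every slot, so

$$V_{\rm sig}(\mu)\le\big(\nu+2H\epsilon+H^3\epsilon+o(1)\big)c_\sigma.$$

Combining this with (17) and $H\ge2$ proves the theorem. ∎

## Appendix G: Proof of Theorem 4

*Upper bounds.* Fix a small $\epsilon$. In all three parts, $\Lambda=O(\ln^2L)$ uniformly, so $\ell=\ln L-O(\ln\ln L)$. In (i) and (ii), $\ell'\le a\ln L+O(1)$. Parts (b) and (a) of Theorem 2, respectively, give the upper bounds on letting $L\to\infty$ and then $\epsilon\to0$.

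In (iii), $\bar r=O(\ln^2L)$. The threshold in Theorem 2(c) is therefore at most $nL^{-1+o(1)}$, which proves (iii).

*Lower bound in (i).* The case $a<1$ is trivial. Otherwise take $H=\lceil a\rceil$, $d_1=1$, and $d_2=H-1$, so that $\nu=1$. For fixed $\epsilon$ and large $L$, the tree is admissible and $n\le2B^{H-1}\le L^a$. Apply Theorem 3 and let $\epsilon\to0$.

*Lower bound in (ii).* Choose integers with $1\le d_2/d_1<a$, and put $H=d_1+d_2$. Join each BS to the descendants with which it interferes. This graph has $\iota=0$ and $\Delta\le H+2B^{d_2}\le L^a$ for large $L$.

We show that $\nu\le d_1$ by Katona's argument [19]. View the levels modulo $H$. In a set with no difference in $[d_1,d_2]$, any two elements have cyclic distance below $d_1$. Fix one element $i$. Every other element lies in one of the $d_1-1$ pairs $\{i+j,\ i+j-d_1\}$ with $1\le j<d_1$. Each pair has cyclic distance $d_1$, so it contributes at most one element.

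Theorem 3 with $\epsilon\to0$ now gives the lower bound $H/d_1=1+d_2/d_1$. Let $d_2/d_1\uparrow a$.

Both lower bounds hold for $\Phi_{\rm sig}\le\Phi_{\rm loc}$, and both hold in the strongest-BS setting. ∎
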